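# Lipschitz Definable Functions Are Differences of Convex Functions: Optimal Value Bounds Under the Mangasarian-Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

By eliminating one variable at a time, it is shown that every Lipschitz function on $E^d$ that is definable in an o-minimal structure on the real field is a difference of two Lipschitz convex functions. In a polynomially bounded structure, such as that of the semialgebraic sets, the convex functions can be chosen definable. It follows that the optimal value of a parametric program with analytic or $C^1$ definable data is locally a difference of convex functions, provided that the feasible regions are nonempty and uniformly compact and the Mangasarian-Fromovitz qualification holds at every solution. One convex function then bounds the error of the Lagrangian estimate of the optimal value for all nearby parameters, solutions and multipliers. An explicit decomposition is given for the value of a matrix game.

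## 1. Introduction

Under linear independence, strict complementarity and second-order sufficiency, the local optimal value of a smooth parametric program is twice continuously differentiable, and its gradient is the parameter gradient $\nabla_\varepsilon L$ of the Lagrangian (Armacost and Fiacco [1]). Much less is known about the optimal value $f^*$ under the Mangasarian-Fromovitz constraint qualification (MFCQ) alone. For uniformly compact feasible regions, Gauvin and Tolle [11] bounded the limiting difference quotients of $f^*$ under right-hand side perturbations. Fiacco [9] and Gauvin and Dubeau [10] obtained these bounds for a general parameter, and $f^*$ is shown in [10] to be locally Lipschitz. The bounds concern one parameter value and one direction, and they need not coincide.

A property that carries second-order information, and yet allows nonunique solutions and multipliers, is that of being a difference of convex functions, or *d.c.* (Hartman [12]). The optimal value is locally d.c. when the feasible region is fixed and compact and the objective is $C^2$ (Rockafellar [18]). Nouiehed, Pang and Razaviyayn [15] proved the d.c. property for a class of quadratic programs with fixed matrices and with variable linear term and right-hand side. Neither argument applies when the constraint gradients move with the parameter and change rank. This already happens in the linear program that defines the value of a matrix game.

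For semialgebraic and, more generally, definable data, a first-order theory is available. Bolte, Daniilidis and Lewis [2] showed that locally Lipschitz definable functions are semismooth, and hence directionally differentiable. Bolte, Pauwels and Traoré [4] showed that, under MFCQ and a boundedness assumption, every solution and multiplier of a definable program gives the derivative of $f^*$ almost everywhere along a Lipschitz path.

This paper supplies the corresponding second-order structure. We prove that **every Lipschitz definable function on $E^d$ is a difference of two Lipschitz convex functions** (Theorem 3.5). The convex functions can be taken semialgebraic when the given function is semialgebraic (Theorem 3.9). We have not found these statements in the literature.

For analytic or $C^1$ definable programs satisfying the compactness and MFCQ hypotheses of [9], we deduce that there are a convex function $\Phi$ and subgradients $u(\varepsilon)\in\partial\Phi(\varepsilon)$ with

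$$|f^*(\varepsilon+z)-f^*(\varepsilon)-\nabla_\varepsilon L\,z|\le \Phi(\varepsilon+z)-\Phi(\varepsilon)-u(\varepsilon)z .$$

This holds for all small $\varepsilon$ and $z$, whichever solution and multipliers at $\varepsilon$ are used to form $\nabla_\varepsilon L$ (Theorem 4.2). No convexity, uniqueness or second-order condition is imposed. The result also covers programs that are polynomial in the decision variables, of bounded degree, with arbitrary $C^2$ functions of the parameter as coefficients. It fails for general $C^\infty$ data.

## 2. Notation and Definitions

We consider the program

$$\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g_i(x,\varepsilon)\ge0\ \ (i=1,\dots,m),\quad h_j(x,\varepsilon)=0\ \ (j=1,\dots,p),\qquad P(\varepsilon)$$

with $C^1$ data on $E^n\times E^k$, where $E^n$ is Euclidean $n$-space. Its feasible region, solution set and optimal value are $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$. Gradients are row vectors, and the Jacobian of a map $\varphi$ is $\nabla\varphi$. We put $L=f-\sum\mu_ig_i+\sum\omega_jh_j$ and

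$$K(x,\varepsilon)=\{(\mu,\omega):\nabla_xL=0,\ \mu_i\ge0,\ \mu_ig_i=0\text{ for all } i\}.$$

MFCQ holds at a feasible point if the $\nabla_xh_j$ are linearly independent and some vector $v$ satisfies $\nabla_xh\,v=0$ and $\nabla_xg_i\,v>0$ for all binding $i$.

The letter $C$ denotes positive constants that may change from line to line. We write $d_X$ for the distance to a set $X$, $1_U$ for the indicator of $U$, and

$$\Delta_vF(\xi)=F(\xi+v)-2F(\xi)+F(\xi-v).$$

Symmetric matrices are ordered as quadratic forms, and $Q[v]=v^TQv$. For any matrix $B$, let $|B|=(B^TB)^{1/2}$. If $B$ is symmetric, then $\pm B\le|B|$. Since the matrix square root is monotone,

$$Q\ge0\ \text{ and }\ \|Bv\|\le\|Qv\|\text{ for all }v\quad\Longrightarrow\quad|B|\le Q. \tag{2.1}$$

**Definition 2.1.** A function $\Phi$ *controls* $F$ if $\Phi+F$ and $\Phi-F$ are both convex (cf. [19]). In that case $\Phi$ is convex and $F=(\Phi+F)-\Phi$ is d.c.

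**Definition 2.2.** Let $Q(\xi)\ge0$ be a measurable field of matrices on $E^d$. A convex function $\Phi$ *dominates* $Q$ if $\nabla^2\Phi\ge Q$ almost everywhere (a.e.).

Here $\nabla^2\Phi$ is the density of the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite. Domination is therefore equivalent to $\partial_v^2\Phi\ge Q[v]$ in the sense of distributions, for every $v$.

**Definition 2.3.** An *o-minimal structure* assigns to each $d$ a Boolean algebra of subsets of $E^d$, called *definable*. The definable sets include the semialgebraic sets and are closed under products and coordinate projections. Those in $E^1$ are finite unions of points and intervals. A map is definable if its graph is, and a *definable family* consists of the sections of one definable set or map. The structure is *polynomially bounded* if each definable function of one variable has at most polynomial growth at infinity.

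The semialgebraic sets form a polynomially bounded structure. So does the structure generated by the restrictions of analytic functions to compact boxes. Adjoining the exponential function gives an o-minimal structure that is not polynomially bounded [7]. We fix a structure, write points of $E^d$ as $\xi=(y,t)\in E^{d-1}\times E^1$, and use the following known facts.

**(O1)** [6, 7] Given finitely many definable sets and maps and an integer $r$, there is a finite partition of $E^d$ into definable $C^r$ submanifolds, called cells, that is compatible with the sets and on whose members the maps are $C^r$. An open cell has the form $\{y\in U_0,\ \beta_0(y)<t<\beta_1(y)\}$ with $U_0$ open, and the other cells are nowhere dense and null. A definable family of nonempty sets has a definable selection. These constructions are uniform in definable families. In particular, the functions in a definable family on $E^1$ have a bounded number of intervals of monotonicity.

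**(O2)** [13] A nowhere dense definable set lies in finitely many *Lipschitz graphs*. These are sets given in suitable orthonormal coordinates by $t=\theta(y)$, with $\theta$ definable and Lipschitz on $E^{d-1}$. For a definable family of such sets, the functions $\theta$ form finitely many definable families with a common Lipschitz constant.

This is the decomposition into L-regular cells with parameters. A nonopen L-regular cell lies in the graph of a $C$-Lipschitz definable function $\theta$ on a subset of a hyperplane, and $\inf_{\tilde y}\{\theta(\tilde y)+C\|y-\tilde y\|\}$ extends $\theta$ definably.

**(O3)** [8; for the subanalytic case, 16] Let the structure be polynomially bounded, and let $F:E^d\to E^1$ be definable. Up to a nowhere dense set, $E^d$ is a finite union of definable sets on each of which either $F=0$ or $|F|$ lies between two positive multiples of $A(y)|t-\theta(y)|^r$. Here $A>0$, $\theta$ and the power function with exponent $r$ are definable, and the graph of $\theta$ misses the set. In particular, a definable function of $s$ that tends to $0$ as $s\to+\infty$ is $O(s^{-\gamma})$ for some $\gamma>0$.

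Section 3 proves the decomposition theorems, and Section 4 applies them to $P(\varepsilon)$. Section 5 gives two examples, and Section 6 discusses related work.

## 3. Reduction of Variables

We prove two assertions together, by induction on $d$.

**$(A_d)$** For every bounded definable map $\varphi:E^d\to E^q$, the field $|\nabla\varphi|$ is dominated by a Lipschitz convex function.

**$(B_d)$** Every Lipschitz definable function on $E^d$ is controlled by a Lipschitz convex function.

Through Theorem 3.5, all assertions are understood *uniformly*. That is, if the data run through a definable family with common bounds, then the constants in the conclusion, including Lipschitz constants, are common to the family. The constructions below preserve this uniformity because (O1) and (O2) do.

Vectors are written $v=(\bar v,v_d)$, and a subscript $t$ denotes a partial derivative. The first two lemmas dispose of the set where a function is not smooth.

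**Lemma 3.1.** Assume $(B_{d-1})$. Let $F$ be Lipschitz and definable on $E^d$, and let $X$ be nowhere dense and definable. Then there is a Lipschitz convex $\Psi$ with

$$|\Delta_vF(\xi)|\le\Delta_v\Psi(\xi)\qquad(\xi\in X,\ v\in E^d).$$

*Proof.* Second differences of convex functions are nonnegative, so the functions $\Psi$ obtained for finitely many sets may be added. By (O2) we may therefore suppose that $X$ is a Lipschitz graph $t=\theta(y)$. We may also suppose that $F$ is 1-Lipschitz.

Put $w=t-\theta(y)$ and $F_0(y)=F(y,\theta(y))$. By $(B_{d-1})$, there are Lipschitz functions $\Psi_1(y)$ and $\Psi_2(y)$ that control $\theta$ and $F_0$. The function

$$|w|+\Psi_1=\max\{t-\theta+\Psi_1,\ -t+\theta+\Psi_1\}$$

is convex. We have $|F-F_0|\le|w|$ everywhere, and both sides vanish on $X$. Hence, at points of $X$,

$$|\Delta_vF|\le\Delta_v|w|+|\Delta_vF_0|\le\Delta_v(|w|+\Psi_1+\Psi_2).\qquad\blacksquare$$

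**Lemma 3.2.** Assume $(B_{d-1})$, and let $F$ be Lipschitz and definable on $E^d$. There is a Lipschitz convex $\Psi$ such that $F+\Phi+\Psi$ is convex whenever $\Phi$ is convex and $\nabla^2F+\nabla^2\Phi\ge0$ a.e. The same $\Psi$ serves for $-F$.

*Proof.* Let $X$ be a closed nowhere dense definable set off which $F$ is $C^2$, and take $\Psi$ from Lemma 3.1. Put $H=F+\Phi+\Psi$. Off $X$, the distributional Hessian of $H$ is positive semidefinite, so $H$ is locally convex there. On $X$, we have $\Delta_vH\ge0$ for all $v$. Thus at every point, $\Delta_vH\ge0$ for all sufficiently small $v$.

Suppose that $H$ lies somewhere above its chord $\ell$ on a segment with parameter $\tau$. For small $\eta>0$, the function $H-\ell+\eta\tau^2$ then has an interior maximum on the segment. At that point the small second differences of $H$ along the segment are negative, a contradiction. $\blacksquare$

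The next lemma carries out the reduction. We solve an equation $\sigma(y,t)=s$ for $t$, and show that the derivatives of $\varphi$ along all the level sets of $\sigma$ are bounded by those of a single map of $y$.

**Lemma 3.3.** Let $U\subset E^d$ be an open cell. Let $\sigma:U\to E^1$ and $\varphi:U\to E^q$ be bounded, definable and $C^1$, with $\sigma_t\ne0$ and $\|\varphi_t\|\le M|\sigma_t|$ on $U$. Put

$$B=\nabla_y\varphi-\frac{\varphi_t}{\sigma_t}\nabla_y\sigma .$$

Then there is a bounded definable map $\Theta$ on $E^{d-1}$ such that, for a.e. $(y,t)\in U$ and all $\bar v$,

$$\|B(y,t)\bar v\|\le C\|\nabla\Theta(y)\bar v\|. \tag{3.1}$$

If also $\|\nabla\sigma\|\le M|\sigma_t|$ on $U$, then a.e. on $U$, for all $v$,

$$|\nabla\varphi|[v]\le C\left(|\nabla\Theta|[\bar v]+\frac{(\nabla\sigma\,v)^2}{|\sigma_t|}\right). \tag{3.2}$$

*Proof.* For (3.1) we may treat the components of $\varphi$ separately and concatenate the resulting maps. So let $q=1$. The map $(y,t)\mapsto(y,\sigma(y,t))$ is a $C^1$ diffeomorphism of $U$ onto an open definable set $V$. Write $\varphi(y,t)=\psi(y,\sigma(y,t))$. Then $|\psi_s|\le M$ and $B=\nabla_y\psi$. For any differentiable function $s(y)$ with graph in $V$,

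$$(\nabla_y\psi)(y,s(y))=\nabla\big[\psi(y,s(y))\big]-\psi_s\nabla s(y). \tag{3.3}$$

We claim that the definable set $Y$ of those $y$ for which $\nabla_y\psi(y,\cdot)$ is unbounded is nowhere dense. Otherwise, there are an index $j$ and a segment parallel to the $y_j$-axis at each point of which $\partial\psi/\partial y_j$ is unbounded in $s$. Choose $s_r(y)$, definably in $(r,y)$, so that $|\partial\psi/\partial y_j|\ge r$ at $(y,s_r(y))$. By (3.3), at all but finitely many points of the segment,

$$r\le\Big|\frac{d}{dy_j}\psi(y,s_r(y))\Big|+M\Big|\frac{ds_r}{dy_j}\Big|.$$

The two functions being differentiated are bounded, and have a bounded number of intervals of monotonicity, uniformly in $r$. The integral of the right side is therefore bounded as $r\to\infty$. This contradiction proves the claim.

Now let $y$ lie in the projection of $V$ but not in $Y$. Among the vectors $\nabla_y\psi(y,s)$, choose a basis of their span whose volume is at least half the supremum of such volumes. By Cramer's rule, after adding arbitrary further points if the span is a proper subspace, we obtain $s_1,\dots,s_{d-1}$ with $(y,s_j)\in V$ such that

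$$\nabla_y\psi(y,s)=\sum_j c_j\nabla_y\psi(y,s_j),\qquad|c_j|\le2, \tag{3.4}$$

for every $s$ with $(y,s)\in V$. By (O1), the $s_j$ can be chosen as definable functions of $y$.

Let $\Theta$ have the components $s_j(y)$ and $\psi(y,s_j(y))$, extended by zero. It is bounded and definable. The $s_j$ are $C^1$ near almost every point of the projection of $V$, and at such points (3.3) and (3.4) give (3.1).

For (3.2), return to general $q$ and put

$$Tv=\big(\bar v,\ \nabla\sigma\,v/\sigma_t\big),\qquad H=\operatorname{diag}\big(|\nabla\Theta|,\ |\sigma_t|\big).$$

The additional hypothesis bounds $T^{-1}$. Since $\nabla\varphi\,v=B\bar v+(\varphi_t/\sigma_t)\nabla\sigma\,v$, inequality (3.1) gives

$$\|\nabla\varphi\,v\|\le C\|HTv\|\le C\|T^THTv\|.$$

By (2.1), $|\nabla\varphi|\le C\,T^THT$, which is (3.2). $\blacksquare$

The first term on the right of (3.2) involves only $d-1$ variables. We dominate the second by placing a convex crease along each level set of $\sigma$ and averaging.

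**Lemma 3.4.** Assume $(B_{d-1})$. Let $\sigma$ be bounded, definable and $C^1$ on an open set $U\subset E^d$, with $\nabla\sigma\neq0$. Then the field

$$Q[v]=1_U\,(\nabla\sigma\,v)^2/\|\nabla\sigma\|$$

is dominated by a Lipschitz convex function.

*Proof.* We may suppose that $|\sigma|\le1$. The sets $X_s=\{\xi\in U:\sigma(\xi)=s\}$ form a definable family of nowhere dense sets. Apply Lemma 3.1 to $X_s$ and $F=d_{X_s}$. This gives convex functions $\Psi_s$ with a common Lipschitz constant. Normalize them by $\Psi_s(0)=0$, and take $\Psi_s=0$ if $X_s$ is empty.

For $\xi\in X_s$ and $\tau\to0^+$,

$$\Delta_{\tau v}\Psi_s(\xi)\ge\Delta_{\tau v}d_{X_s}(\xi)=2\tau\frac{|\nabla\sigma\,v|}{\|\nabla\sigma\|}+o(\tau).$$

So the derivative of $\tau\mapsto\Psi_s(\xi+\tau v)$ jumps at $0$ by at least $2|\nabla\sigma\,v|/\|\nabla\sigma\|$.

The functions $\Phi_\nu=\nu^{-1}\sum_{|j|\le\nu}\Psi_{j/\nu}$, $\nu=1,2,\dots$, are convex, vanish at $0$ and have a common Lipschitz constant. A subsequence converges locally uniformly to a Lipschitz convex function $\Phi$.

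Consider a line $\xi+\tau v$, and an open interval of it that lies in $U$ and on which $\nabla\sigma\,v\ne0$. The second derivative of $\Phi_\nu$ along the interval is a nonnegative measure. It has an atom of mass at least $2\nu^{-1}|\nabla\sigma\,v|/\|\nabla\sigma\|$ wherever $\nu\sigma$ is an integer. Integrating a nonnegative test function against these lower bounds gives a Riemann sum in the variable $s=\sigma$, and $|ds|=|\nabla\sigma\,v|\,d\tau$. In the limit,

$$\frac{d^2}{d\tau^2}\Phi(\xi+\tau v)\ge2Q[v]$$

as measures on the interval. Outside such intervals $Q[v]=0$, so the inequality holds on the whole line. Fubini's theorem completes the proof. $\blacksquare$

**Theorem 3.5.** In every o-minimal structure, $(A_d)$ and $(B_d)$ hold for all $d$, uniformly in definable families. In particular, every Lipschitz definable function on $E^d$ is a difference of two Lipschitz convex functions.

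*Proof.* Both assertions are trivial for $d=0$. Assume them for $d-1$.

Let $\varphi$ be bounded and definable. Divide $E^d$ according to which entry of $\nabla\varphi$ has the largest modulus. The set where $\nabla\varphi=0$ can be ignored. Where the largest entry is $\partial\varphi_i/\partial\xi_j\ne0$, take $\sigma=\varphi_i$ and $t=\xi_j$. Up to a null set, this part is a finite union of open cells on which all the hypotheses of Lemma 3.3 hold.

On each such cell, the first term on the right of (3.2) is dominated by a Lipschitz convex function of $y$, by $(A_{d-1})$. The second is dominated by Lemma 3.4, since $|\sigma_t|$ is comparable to $\|\nabla\sigma\|$. Adding these finitely many functions proves $(A_d)$.

Now let $F$ be Lipschitz and definable. Apply $(A_d)$ to its gradient, set equal to zero where it does not exist. We obtain a Lipschitz convex $\Phi$ with

$$\nabla^2\Phi\ge|\nabla^2F|\ge\pm\nabla^2F\quad\text{a.e.}$$

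With $\Psi$ from Lemma 3.2, the function $\Phi+\Psi$ controls $F$. $\blacksquare$

The averaging in Lemma 3.4 is the only step that leaves the definable class. We next replace it, for polynomially bounded structures, by an explicit construction. From here on we treat individual functions rather than families. Call a set *thin* if it is nonempty, closed, nowhere dense and definable. The following estimate is a familiar consequence of (O3).

**Lemma 3.6.** Let the structure be polynomially bounded, and let $F$ be definable on $E^d$, $d\ge1$. There is a thin set $X$ off which $F$ is $C^1$ and $\|\nabla F\|\le C|F|/d_X$.

*Proof.* It suffices to bound $F_t$, and then to take the union of the sets obtained for the $d$ coordinates. Choose a thin $X$ whose complement is a finite disjoint union of open cells, on each of which $F$ is $C^1$ and both $F$ and $F_t$ have the form in (O3).

For $\xi\notin X$, the open segment of radius $d_X(\xi)$ about $\xi$ in the $t$-direction lies in one cell. It therefore misses the graphs of the corresponding functions $\theta$. On the concentric segment of half the radius, each of $|F|$ and $|F_t|$ varies by at most a bounded factor. The mean value theorem now gives $d_X|F_t|\le C|F|$ at $\xi$. $\blacksquare$

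Call a function $G$ on $E^d$ *admissible* if it is Lipschitz and definable and $\|\nabla G_t\|\le MG_{tt}$ a.e., for some $M>0$. Given a bounded definable map $\varphi$, call a definable set $U$ *good* if, in some orthonormal coordinates, there is an admissible $G$ with

$$G_{tt}>0\quad\text{and}\quad\|\varphi_t\|\le CG_{tt}\qquad\text{a.e. on }U.$$

**Lemma 3.7.** Suppose that $(A_{d-1})$ and $(B_{d-1})$ hold for individual functions with definable convex functions. If $U$ is good, then $1_U|\nabla\varphi|$ is dominated by a definable Lipschitz convex function.

*Proof.* Put $Q[v]=(\nabla G_t\,v)^2/G_{tt}$ where $G_{tt}>0$, and $Q=0$ elsewhere. Apply (3.2), with $\sigma=G_t$, on the open cells of a sufficiently fine decomposition of $U$. In view of $(A_{d-1})$, it remains only to dominate $Q$.

Up to a null set, divide $E^d$ into open cells on each of which $G$ is $C^2$ and either $G_{tt}>0$ or $G_{tt}=0$ throughout. On a cell of the first kind, apply (3.1) with $\sigma=G_t$ to the map $(\nabla_yG)^T$. The matrix $B$ is then the Schur complement of $G_{tt}$ in $\nabla^2G$. It is symmetric, so (2.1) gives

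$$\nabla^2G[v]=Q[v]+B[\bar v]\ge Q[v]-C|\nabla\Theta|[\bar v].$$

On a cell of the second kind, $\nabla G_t=0$. Thus $\Theta=(\nabla_yG)^T$ depends on $y$ alone, and the same lower bound holds.

By $(A_{d-1})$, there is a definable Lipschitz convex $\Phi(y)$ with $\nabla^2G+\nabla^2\Phi\ge Q$ a.e. The function $\Psi$ constructed for $G$ in Lemmas 3.1 and 3.2 is now definable. Hence $G+\Phi+\Psi$ is definable, Lipschitz and convex, and it dominates $Q$. $\blacksquare$

**Lemma 3.8.** If the structure is polynomially bounded and $\varphi$ is bounded and definable, then $E^d$ is a finite union of good sets.

*Proof.* **A class of admissible functions.** Let $\theta(y)$ and $\rho(y)\ge0$ be Lipschitz and definable, and put $w=t-\theta(y)$. On $\{\rho>0\}$, let $b(y)$ be definable and locally Lipschitz, with

$$0<b\le\rho,\qquad\|\nabla b\|\le Cb/\rho\quad\text{a.e.}$$

When $d=1$ these functions are constants, and we also allow $\rho=+\infty$. Let $\gamma$ be rational with $0<|\gamma|<1$. Put $J(y)=[0,b]$ if $\gamma>0$ and $J(y)=[b,\rho]$ if $\gamma<0$. Let $\hat w$ be the point of $J(y)$ nearest to $w$, and define

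$$G=\gamma^{-1}\hat w\,(\hat w/b)^\gamma\ \text{ where }\rho>0,\qquad G=0\ \text{ where }\rho=0 .$$

Since $(\hat w/b)^\gamma\le1$ and $\hat w\le\rho$, the gradient of $G$ is bounded on $\{\rho>0\}$, and $|G|\le\rho/|\gamma|$. So $G$ is Lipschitz. Where $w$ is interior to $J(y)$, we have a.e.

$$G_{tt}=(1+\gamma)\frac{(w/b)^\gamma}{w},\qquad\nabla G_t=G_{tt}\Big(\nabla w-\frac wb\nabla b\Big),$$

and the last factor is bounded. Almost everywhere else, $\nabla G_t=0$. Thus $G$ is admissible, and a definable set is good if on it

$$w\in\operatorname{int}J(y)\quad\text{and}\quad w\|\varphi_t\|\le C(w/b)^\gamma. \tag{3.5}$$

**A compactness argument.** The finite unions of good sets form an ideal in the Boolean algebra of definable subsets of $E^d$. This ideal contains the nowhere dense sets. If the lemma is false, there is an ultrafilter $\mathcal U$ of the algebra disjoint from the ideal. We obtain a contradiction by verifying (3.5) on a member of $\mathcal U$.

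Every finite definable partition has one part in $\mathcal U$. Below, estimates involving $w$ are asserted on some member of $\mathcal U$, which we shrink finitely many times. We write $F_1\lesssim F_2$ if $F_1\le CF_2$ on a member, and $F_1\approx F_2$ if this holds both ways. By Lemma 3.6, fix a thin $X$ with $\|\nabla\varphi\|\le C/d_X$ off $X$.

For any thin $Z$, (O2) supplies a Lipschitz graph $t=\theta(y)$ with $|w|\lesssim d_Z$. Indeed, one of the graphs covering $Z$ is the nearest on a member of $\mathcal U$. Reversing $t$ if necessary, we may assume that $w>0$.

*Case 1: there is a thin $Z$ for which $d_X\lesssim d_Z$ fails.* Choose the graph for this $Z$. Then $w<d_X/2$. Put $b=\rho=d_X(y,\theta(y))$. Since $|b(y)-d_X(y,t)|\le w$, we have $w<b<2d_X$. Hence $w\|\varphi_t\|\lesssim w/b$, and (3.5) holds with $\gamma=1/2$.

*Case 2: $d_X\lesssim d_Z$ for every thin $Z$.* Choose the graph for $X$. Then

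$$w\lesssim d_Z\ \text{ for every thin }Z,\qquad w\|\varphi_t\|\lesssim1. \tag{3.6}$$

We first find a positive definable $b_0(y)$ and a rational $\gamma$ with $0<|\gamma|<1$ such that

$$w\|\varphi_t\|\lesssim(w/b_0)^\gamma<1. \tag{3.7}$$

If $\varphi_t=0$ on a member, take $b_0=1$, and $\gamma=1/2$ or $-1/2$ according as $w<1$ or $w>1$.

Otherwise, apply (O3) to the component of $\varphi_t$ of largest modulus. This gives $\|\varphi_t\|\approx A(y)|t-\theta_1(y)|^r$. By (3.6), applied to the closure of the graph of $\theta_1$, we have $w\lesssim|t-\theta_1|$. If $|t-\theta_1|\le2w$, then $|t-\theta_1|\approx w$. If not, then $|t-\theta_1|\approx|\theta-\theta_1|$, a function of $y$. In either event, after changing $A$,

$$w\|\varphi_t\|\approx A(y)w^\lambda\lesssim1$$

for some definable power $\lambda$.

If $\lambda\ne0$, choose $C$ with $Aw^\lambda<C$, and define $b_0$ by $A=Cb_0^{-\lambda}$. Then (3.7) holds for any sufficiently small rational $\gamma$ with the sign of $\lambda$.

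If $\lambda=0$, pass to an open cell $\beta_0(y)<w<\beta_1(y)$ in $\mathcal U$ on which $\varphi$ is $C^1$ and the estimates hold. The chosen component of $\varphi$ is bounded and monotone in $t$. Integrating its derivative gives $A\log(\beta_1/\beta_0)\le C$, and in particular $0<\beta_0<\beta_1<\infty$. The definable function

$$s\mapsto\sup\{A(y):\beta_1(y)\ge s\beta_0(y)\}\qquad(s\ge1,\ \sup\emptyset=0)$$

is therefore bounded and tends to $0$. By (O3), it is at most $Cs^{-\gamma}$ for some rational $\gamma\in(0,1)$. Hence $A\le C(\beta_0/\beta_1)^\gamma\le C(w/\beta_1)^\gamma$, and (3.7) holds with $b_0=\beta_1$.

Finally, extend $b_0$ by the value $1$ to all of $E^{d-1}$. If $d=1$, take $\rho=+\infty$ and $b=b_0$. If $d>1$, Lemma 3.6 gives a thin $Y\subset E^{d-1}$ off which $b_0$ is $C^1$ and $\|\nabla b_0\|\le Cb_0/d_Y$. By (3.6) with $Z=Y\times E^1$, a constant multiple $\rho$ of $d_Y$ satisfies $w<\rho$. The function $b=\min(b_0,\rho)$ has the required gradient bound. If $\gamma>0$, then $w<b\le b_0$. If $\gamma<0$, then $b=b_0<w<\rho$. In both cases (3.7) implies (3.5). $\blacksquare$

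**Theorem 3.9.** In a polynomially bounded o-minimal structure, every Lipschitz definable function on $E^d$ is controlled by a definable Lipschitz convex function. In particular, every Lipschitz semialgebraic function on $E^d$ is a difference of two Lipschitz semialgebraic convex functions.

*Proof.* Repeat the induction of Theorem 3.5 for individual functions, now requiring the convex functions to be definable. Lemmas 3.7 and 3.8 give $(A_d)$. The deduction of $(B_d)$ is unchanged, and the function $\Psi$ used in it is definable. $\blacksquare$

**Corollary 3.10.** A definable or subanalytic function on an open convex set is d.c. if and only if it is locally Lipschitz.

*Proof.* Convex functions are locally Lipschitz. Conversely, restrict a locally Lipschitz function of either kind to a small closed ball, and compose with the projection onto that ball. The result is Lipschitz and definable, in the subanalytic case in the structure of restricted analytic functions. By Theorem 3.5 the given function is locally d.c. A locally d.c. function on an open convex set is d.c. [12]. $\blacksquare$

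## 4. Bounds on the Variation of the Optimal Value Function

We return to $P(\varepsilon)$ and make two assumptions. The first is the hypothesis of [9, Theorem 4.9].

**(H1)** $R(0)\ne\emptyset$, the sets $R(\varepsilon)$ for $\varepsilon$ near $0$ lie in the interior of one closed ball $D$, and MFCQ holds at every point of $S(0)$.

**(H2)** For $x\in D$ and $\varepsilon$ near $0$, we have $(f,g,h)(x,\varepsilon)=F(x,a(\varepsilon))$. Here $a$ maps into some $E^l$ and has a Lipschitz derivative, and $F$ is $C^1$ and definable near $D\times\{a(0)\}$.

Assumption (H2) holds with $a(\varepsilon)=\varepsilon$ if the data are analytic, or $C^1$ and definable. It also holds if the data are polynomials in $x$ of bounded degree whose coefficient vector $a(\varepsilon)$ is any $C^2$ function.

Let $V(\alpha)$ be the optimal value of the program with data $F(\cdot,\alpha)$ and $x\in D$, so that $f^*=V\circ a$ near $0$. For $\alpha$ near $a(0)$, compactness shows that no feasible point lies on the boundary of $D$. By Gauvin and Dubeau [10], there is an open ball $\Omega$ about $a(0)$ such that $V$ is Lipschitz on its closure, and the solutions for $\alpha\in\Omega$ have nonempty, uniformly bounded multiplier sets. Composing with the projection onto the closed ball extends $V$ to a Lipschitz definable function on $E^l$.

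The next lemma is a version of the projection formula of [3, 4]. We include its short proof.

**Lemma 4.1.** Under (H1) and (H2), $\Omega$ has a finite partition into definable $C^1$ submanifolds $\Sigma$, on each of which $V$ is $C^1$, with the following property. For each $\alpha\in\Sigma$ and each solution and multiplier at $\alpha$, the vector $\nabla_\alpha L$ agrees on the tangent space $T_\alpha\Sigma$ with the differential of $V|_\Sigma$.

*Proof.* We partition any definable subset of $\Omega$ in this way, by induction on its dimension. Begin with $C^1$ cells $\Sigma$ on which $V$ is $C^1$. Let $\Sigma_0\subset\Sigma$ be the definable set where the property fails.

Suppose that $\Sigma_0$ has the dimension of $\Sigma$. Choose an offending triple $(x,\mu,\omega)$ definably in $\alpha\in\Sigma_0$. It is $C^1$ on a nonempty relatively open subset of $\Sigma$. Differentiate $V(\alpha)=L(x(\alpha),\mu(\alpha),\omega(\alpha),\alpha)$ there. We have $\nabla_xL=0$ and $h=0$, and $\mu_i$ vanishes near every point at which $g_i>0$. Only the term $\nabla_\alpha L$ remains, a contradiction.

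Now refine $\Sigma$ compatibly with $\Sigma_0$. The cells of full dimension have the required property, and the induction hypothesis applies to the others. $\blacksquare$

We write $D_zF$ for the one-sided derivative of a function $F$ in the direction $z$.

**Theorem 4.2.** Assume (H1) and (H2). There are an open ball $N$ about $0$, a Lipschitz convex function $\Phi$ that controls $f^*$ on $N$, and a Borel selection $u(\varepsilon)\in\partial\Phi(\varepsilon)$ such that

$$\big|f^*(\varepsilon+z)-f^*(\varepsilon)-\nabla_\varepsilon L(x,\mu,\omega,\varepsilon)z\big|\le\Phi(\varepsilon+z)-\Phi(\varepsilon)-u(\varepsilon)z \tag{4.1}$$

whenever $\varepsilon,\varepsilon+z\in N$, $x\in S(\varepsilon)$ and $(\mu,\omega)\in K(x,\varepsilon)$. If $a$ and $F$ are definable in a polynomially bounded structure, then $\Phi$ can be chosen definable. In particular, it can be chosen semialgebraic when the data are polynomials in $(x,\varepsilon)$.

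*Proof.* Choose $N$ so that the assumptions apply on it and $a(N)\subset\Omega$. If $H$ is Lipschitz and convex, then $H\circ a+C\|\varepsilon\|^2$ is convex on $N$ for large $C$. To see this, write $H$ as a supremum of affine functions with bounded slopes, and use the Lipschitz continuity of $\nabla a$.

Applying Theorem 3.5 to $V$ and to the distance functions $d_\Sigma$, we therefore obtain Lipschitz functions $\Phi_0$ and $\Phi_\Sigma$ that control $f^*$ and $d_\Sigma\circ a$ on $N$. In particular, $D_zf^*$ exists. Since $\Phi_0\pm f^*$ are convex, every $u_0\in\partial\Phi_0(\varepsilon)$ satisfies

$$\begin{aligned}|f^*(\varepsilon+z)-f^*(\varepsilon)-D_zf^*(\varepsilon)|&\le\Phi_0(\varepsilon+z)-\Phi_0(\varepsilon)-D_z\Phi_0(\varepsilon)\\&\le\Phi_0(\varepsilon+z)-\Phi_0(\varepsilon)-u_0z.\end{aligned} \tag{4.2}$$

Let $\Sigma$ be the member of the partition that contains $\alpha=a(\varepsilon)$. The function $\zeta\mapsto D_\zeta V(\alpha)-\nabla_\alpha L\,\zeta$ vanishes on $T_\alpha\Sigma$, by Lemma 4.1. It has a Lipschitz constant $C_0$ independent of $\alpha$ and of the solution and multiplier. Hence

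$$|D_zf^*(\varepsilon)-\nabla_\varepsilon L\,z|\le C_0\operatorname{dist}\big(\nabla a(\varepsilon)z,\,T_\alpha\Sigma\big)=C_0D_z(d_\Sigma\circ a)(\varepsilon). \tag{4.3}$$

The function $\Psi_\Sigma=\Phi_\Sigma+d_\Sigma\circ a$ is convex. For $u_\Sigma\in\partial\Phi_\Sigma(\varepsilon)$,

$$0\le D_z(d_\Sigma\circ a)(\varepsilon)\le D_z\Psi_\Sigma(\varepsilon)-u_\Sigma z\le\Psi_\Sigma(\varepsilon+z)-\Psi_\Sigma(\varepsilon)-u_\Sigma z. \tag{4.4}$$

In particular, $u_\Sigma\in\partial\Psi_\Sigma(\varepsilon)$. For the other members of the partition, define $\Psi_\Sigma$ by the same formula and take $u_\Sigma\in\partial\Psi_\Sigma(\varepsilon)$. Put

$$\Phi=\Phi_0+C_0\sum_\Sigma\Psi_\Sigma,\qquad u=u_0+C_0\sum_\Sigma u_\Sigma .$$

Then $\Phi$ controls $f^*$, and (4.2)–(4.4) give (4.1). Choosing each subgradient to have least norm makes $u$ Borel. For the last assertions, use Theorem 3.9 in place of Theorem 3.5. $\blacksquare$

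**Corollary 4.3.** Assume (H1) and (H2), and let $\varepsilon\in N$. Then

$$D_zf^*(\varepsilon)=\max_{c\in\partial(\Phi+f^*)(\varepsilon)}cz-\max_{c\in\partial\Phi(\varepsilon)}cz .$$

Thus $f^*$ is quasidifferentiable in the sense of Demyanov and Rubinov [5]. Moreover, as the solution and the multipliers vary, the numbers $\nabla_\varepsilon L\,z$ stay in an interval of length at most $D_z\Phi(\varepsilon)+D_{-z}\Phi(\varepsilon)$.

*Proof.* The formula follows from $f^*=(\Phi+f^*)-\Phi$. Replace $z$ by $\beta z$ in (4.1), divide by $\beta$ and let $\beta\to0^+$. This bounds the length in question by $2(D_z\Phi-uz)$. Using $-z$ bounds it by $2(D_{-z}\Phi+uz)$. Average the two bounds. $\blacksquare$

Since one function $\Phi$ serves on all of $N$, the bounds can be added over a sequence of parameter changes.

**Corollary 4.4.** Assume (H1) and (H2), and let $\Lambda$ be a Lipschitz constant of $\Phi$. Let $\varepsilon_0,\dots,\varepsilon_r\in N$ and $z_j=\varepsilon_{j+1}-\varepsilon_j$. Let $e_j$ be the left side of (4.1) at $(\varepsilon_j,z_j)$, formed with any solution and multipliers. Then

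$$\sum_{j=0}^{r-1}e_j\le\Lambda\Big(\|z_0\|+\|z_{r-1}\|+\sum_{j=1}^{r-1}\|z_j-z_{j-1}\|\Big). \tag{4.5}$$

If $(\varepsilon_j)$ is a martingale with values in $N$ and the choices are measurable, then

$$\mathbb E\sum_{j=0}^{r-1}e_j\le\Lambda\,\mathbb E\|\varepsilon_r-\varepsilon_0\|. \tag{4.6}$$

*Proof.* By (4.1) and convexity, $e_j\le(u(\varepsilon_{j+1})-u(\varepsilon_j))z_j$. Summation by parts gives (4.5). For a martingale, $u(\varepsilon_j)z_j$ has mean zero, so the expectations of the right sides of (4.1) telescope. $\blacksquare$

Thus, along any $C^2$ path $[0,1]\to N$ sampled at $r$ equal steps, the total error is $O(1/r)$. This is the order obtained under the strong conditions of [1]. The path need not be definable, and it may cross the singularities of $f^*$ infinitely often.

## 5. Examples

### Matrix games

Let $\operatorname{val}(A)=\max_x\min_yx^TAy$, where $x$ and $y$ are probability vectors. Its derivative in a direction $Z$ is $\max_x\min_yx^TZy$, taken over the optimal strategies for $A$ (Mills [14]; compare [9, Theorem 4.12]). Theorem 3.9 shows that $\operatorname{val}$ is d.c. In this case a control function can be written down.

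Let $\|W\|_*=\operatorname{tr}|W|$ be the trace norm. For nonempty sets $I$ of rows and $J$ of columns, let $A_{IJ}$ be the corresponding submatrix. Let $P_I$ be the orthogonal projection of $E^I$ onto the vectors with coordinate sum zero, and define $P_J$ likewise.

**Theorem 5.1.** On the space of real matrices of any fixed size, $\operatorname{val}$ is controlled by the seminorm

$$\Phi(A)=\sum_{I,J}\Big(\sqrt{|I|}\;\|P_IA_{IJ}\|_*+\sqrt{|J|}\;\|P_JA_{IJ}^T\|_*\Big).$$

*Proof.* We need two facts about the trace norm. Let $W=O|W|$ be the polar decomposition, with $O$ a partial isometry having the kernel and range of $W$. Let $y$ be a unit vector with $Wy=0$. For any $\tilde W=\tilde O|\tilde W|$,

$$\langle O,\tilde W\rangle=\big\langle O|\tilde W|^{1/2},\tilde O|\tilde W|^{1/2}\big\rangle\le\tfrac12\operatorname{tr}\big(O^TO|\tilde W|\big)+\tfrac12\operatorname{tr}|\tilde W|.$$

Since $O^TO\le\mathrm{Id}-yy^T$, it follows that

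$$\tfrac12|\tilde W|[y]\le\|\tilde W\|_*-\langle O,\tilde W\rangle. \tag{5.1}$$

This remains true when $\|y\|\le1$. Second, if $y$ and $c$ are unit vectors with $Wy=0$ and $c^TW=0$, then $O\pm cy^T$ are subgradients of the trace norm at $W$. So the derivative of $\|W+\tau H\|_*$ jumps at $\tau=0$ by at least $2|c^THy|$.

Fix a line of matrices with direction $Z$. At each of its points $A$, let $I$ and $J$ be the unions of the supports of the optimal strategies of the two players. By complementary slackness, all optimal $x$ and $y$ satisfy

$$A_{IJ}y=\operatorname{val}(A)\mathbf 1,\qquad A_{IJ}^Tx=\operatorname{val}(A)\mathbf 1. \tag{5.2}$$

By semialgebraicity, $I$ and $J$ are constant between finitely many break points.

Let $A$ and $\tilde A$ lie in one such open interval, with optimal pairs $(x,y)$ and $(\tilde x,\tilde y)$. Put $H=\tilde A_{IJ}-\operatorname{val}(\tilde A)\mathbf 1\mathbf 1^T$. By (5.2),

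$$H=(\mathrm{Id}-\mathbf 1\tilde x^T)\,P_I\tilde A_{IJ}.$$

The first factor is the projection complementary to $\mathbf 1\tilde x^T$. Nonzero complementary projections have equal norms, so its norm is at most $\sqrt{|I|}$. By (2.1), $|H|\le\sqrt{|I|}\,|P_I\tilde A_{IJ}|$. In the same way, $|H^T|\le\sqrt{|J|}\,|P_J\tilde A_{IJ}^T|$. The singular value decomposition gives $|x^THy|\le\frac12(|H|[y]+|H^T|[x])$.

By (5.2), $P_IA_{IJ}y=0$ and $P_JA_{IJ}^Tx=0$. Let $O_1$ and $O_2$ be the polar factors of $P_IA_{IJ}$ and $P_JA_{IJ}^T$. Then (5.1) yields

$$\begin{aligned}|\operatorname{val}(\tilde A)-x^T\tilde Ay|\le{}&\sqrt{|I|}\,\big(\|P_I\tilde A_{IJ}\|_*-\langle O_1,P_I\tilde A_{IJ}\rangle\big)\\&+\sqrt{|J|}\,\big(\|P_J\tilde A_{IJ}^T\|_*-\langle O_2,P_J\tilde A_{IJ}^T\rangle\big).\end{aligned}$$

Both sides vanish at $\tilde A=A$. So the $(I,J)$ term of $\Phi$, plus or minus $\operatorname{val}$, has a supporting line at each point of the interval. Hence $\Phi\pm\operatorname{val}$ is convex there.

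At a break point $A$, the two one-sided derivatives of $\operatorname{val}$ are $x^TZy$ and $\hat x^TZ\hat y$, with all four strategies optimal for $A$. They differ by at most

$$|(x-\hat x)^TZy|+|\hat x^TZ(y-\hat y)|.$$

By (5.2), $x-\hat x$ and $y$ are left and right null vectors of $P_IA_{IJ}$. Their norms are at most $2$ and $1$, and $P_I(x-\hat x)=x-\hat x$. The derivative of $\|P_IA_{IJ}\|_*$ along the line therefore jumps by at least the first term. Likewise, that of $\|P_JA_{IJ}^T\|_*$ jumps by at least the second. So $\Phi\pm\operatorname{val}$ is convex on the whole line. $\blacksquare$

### A program with $C^\infty$ data

Assumption (H2) cannot be replaced by smoothness. On $[0,1]$, let $\zeta(s)$ be half the distance from $s$ to the set $\{0,1,\frac12,\frac14,\dots\}$. It is affine between consecutive points of a sequence $1=s_1>s_2>\cdots$ with $s_j=O(2^{-j/2})$.

Let $\kappa$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On $[1/(j+1),1/j]$, let it rise from $s_{j+1}$ to $s_j$ as a rescaled copy of one smooth step that is constant near its ends. On this interval, the derivatives of order $r$ of $\kappa$ and of $\zeta\circ\kappa$ are $O(j^{2r}2^{-j/2})$. Both functions are therefore $C^\infty$. Consider

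$$\min x_2\quad\text{s.t.}\quad x_2-\zeta(\kappa(x_1))\pm(\varepsilon-\kappa(x_1))\ge0,\quad4-x_1^2\ge0,\quad4-x_2\ge0 .$$

Assumption (H1) holds, with MFCQ vector $(-x_1,C)$ for large $C$. For $0\le\varepsilon\le1$,

$$f^*(\varepsilon)=\min_{0\le s\le1}\{\zeta(s)+|\varepsilon-s|\}=\zeta(\varepsilon).$$

The quotient $f^*(\varepsilon)/\varepsilon$ oscillates between $0$ and $1/6$ as $\varepsilon\to0^+$. So $f^*$ has no right derivative at $0$, and it is not d.c. in any neighborhood of $0$.

## 6. Related Results

The upper and lower bounds of [9, 10] are

$$\inf_{x\in S(0)}\ \max_{(\mu,\omega)\in K(x,0)}\nabla_\varepsilon L\,z\qquad\text{and}\qquad\inf_{x\in S(0)}\ \min_{(\mu,\omega)\in K(x,0)}\nabla_\varepsilon L\,z .$$

They need only (H1) and $C^1$ data. When (H2) also holds, Corollary 4.3 shows that the gap between them is at most the jump in the slope of $\Phi$ in the direction $z$. The same $\Phi$ bounds the gap at all nearby parameters, as well as the error for finite perturbations.

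For definable data, the existence of $D_zf^*$ already follows from [2], and the validity of every multiplier almost everywhere along a path is the result of [4]. The d.c. property and the bounds (4.1), (4.5) and (4.6) are what is added here.

Corollary 3.10 uses no constraint structure. It applies equally to definable conic, nonsmooth and minimax problems, wherever their optimal values are known to be locally Lipschitz. Some condition that ensures Lipschitz continuity is needed. For example, the polynomial program $\min\{x:x^3\ge\varepsilon,\ x^2\le1\}$ has value $\varepsilon^{1/3}$ near $0$.

Several ideas in the proofs come from earlier work. Control functions are taken from [12, 19]. Veselý and Zajíček [19] show that a continuous selection of finitely many d.c. functions is d.c. This covers piecewise $C^2$ functions, but not pieces whose Hessians become unbounded at their boundaries, which is the case handled by $(A_d)$. Exchanging a coordinate for a function with a large partial derivative, and selecting points of each fiber at which a derivative is nearly largest, are devices from the Yomdin-Gromov parametrization, as presented by Pila and Wilkie [17]. The averaging in Lemma 3.4 is modeled on the coarea formula.

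Two questions remain open here. We do not know whether the convex functions can always be chosen definable when the structure is not polynomially bounded. Also, Theorem 3.5 bounds the Lipschitz constant of a control function for a 1-Lipschitz semialgebraic function in terms of the complexity of its description alone, but we have not determined how that bound grows.
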